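# How much damping do modified Polak-Ribière-Polyak methods need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Liu added the term $\mu|g_k^\top d_{k-1}|$ to the denominators of three descent Polak-Ribière-Polyak (PRP) methods to obtain convergence with a Wolfe line search. We determine how fast such a term must grow. The denominator is taken to be $\phi(w_k)\|g_{k-1}\|^2$, where $w_k=|g_k^\top d_{k-1}|/\|g_{k-1}\|^2$ and $\phi\ge1$ is continuous and concave with $\phi(0)=1$. The methods restart whenever $\beta_k\le0$. For functions with a bounded level set and a Lipschitz gradient, the two-term and three-term methods are globally convergent with a Wolfe line search if and only if $\phi$ is unbounded. The third method of Sun and Liu and the method of Yu, Guan and Chen are globally convergent if and only if $\int_1^\infty\phi(w)w^{-3/2}dw=\infty$. Without damping, these last two methods can converge to a nonstationary point of a strictly convex quadratic in two variables, even with strong Wolfe steps. If its parameter exceeds one, the undamped method of Yu, Guan and Chen can fail in this way arbitrarily near any minimizer of a $C^2$ function at which the Hessian is positive definite and not a multiple of the identity.

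**Keywords:** conjugate gradient method; sufficient descent property; Wolfe line search; global convergence; counterexample

## 1 Introduction

We study the minimization of a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ by iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0 .$$

Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A step size $\alpha_k>0$ satisfies the Wolfe conditions if

$$f(x_{k+1})\le f(x_k)+\rho\,g_k^\top s_k,\qquad g_{k+1}^\top d_k\ge\sigma g_k^\top d_k, \tag{1}$$

and the strong Wolfe conditions if

$$f(x_{k+1})\le f(x_k)+\rho\,g_k^\top s_k,\qquad |g_{k+1}^\top d_k|\le\sigma|g_k^\top d_k|. \tag{2}$$

Throughout, $0<\rho\le1/2$ and $\rho<\sigma<1$ are arbitrary fixed constants.

The PRP method [1, 2] uses $d_k=-g_k+\beta_k^{\rm PRP}d_{k-1}$ with $\beta_k^{\rm PRP}=g_k^\top y_{k-1}/\|g_{k-1}\|^2$. Powell [3] showed that it can cycle on a nonconvex function. Gilbert and Nocedal [4] proved convergence under (1) when negative values of $\beta_k^{\rm PRP}$ are replaced by zero and the line search also enforces sufficient descent.

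Three well-known variants build sufficient descent into the direction. They are the two-term method of Cheng [5], the three-term method of Zhang *et al.* [6], and the method of Yu *et al.* [7], whose parameter is

$$\beta_k=\beta_k^{\rm PRP}-t\,\frac{\|y_{k-1}\|^2g_k^\top d_{k-1}}{\|g_{k-1}\|^4},\qquad t>\frac14. \tag{3}$$

The nonnegative versions of the first two converge under (2) [5, 9]. Convergence under (1) has been obtained after further changes to the formulas, for example in [10]. Formula (3) is the PRP analogue of the formula of Hager and Zhang [8], whose method converges under (1) for uniformly convex functions. The convergence theorems for (3) that we know of need more: step sizes bounded away from zero, a modified strong Wolfe search, or an Armijo-type search [11, 12]. The survey [13] gives further background.

Following earlier work such as [14], Sun and Liu [15] replaced the denominator $\|g_{k-1}\|^2$ by $\|g_{k-1}\|^2+\mu|g_k^\top d_{k-1}|$. This led to three methods, TMPRP1, TMPRP2 and TMPRP3, based on [5], [6] and [7], respectively. For $\mu>0$ they proved that the nonnegative version of TMPRP1 converges under (1), and they stated that the other two methods can be treated similarly. They also pointed out that their proof relies on the added term, which we call the *damping*.

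Do the methods themselves need the damping, and if so, how much? To answer this, we use the denominator

$$D_k=\phi(w_k)\|g_{k-1}\|^2,\qquad w_k=\frac{|g_k^\top d_{k-1}|}{\|g_{k-1}\|^2}, \tag{4}$$

where $\phi\ge1$ is continuous and concave and $\phi(0)=1$. The choice of [15] is $\phi(w)=1+\mu w$, and that of [5–7] is $\phi\equiv1$. Assuming a bounded level set and a Lipschitz gradient, and restarting whenever $\beta_k\le0$, we prove the following.

* The two-term and three-term methods are globally convergent under (1) if and only if $\phi$ is unbounded (Theorems 2.2 and 3.1).
* TMPRP3 and method (3), with the denominator (4), are globally convergent under (1), or under (2), if and only if
$$\int_1^\infty\frac{\phi(w)}{w^{3/2}}\,dw=\infty \tag{5}$$
(Theorems 2.2 and 3.2).
* For uniformly convex functions, the threshold for the last two methods is lower and depends on $\sigma$. If $\phi(w)$ has the order of $\sqrt w\,e^{-a\sqrt{\log w}}$ with $a>0$, convergence is guaranteed if and only if $a<2\sqrt{\log(1/\sigma)}$. Otherwise they can fail on a strictly convex quadratic in two variables, as they can when $\phi\equiv1$ (Theorems 2.1 and 3.3).
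* For $t>1$, the undamped method (3) is not even locally convergent under (2) at any minimizer of a $C^2$ function with a positive definite, nonscalar Hessian (Theorem 3.4).

Our convergence proofs use the observation of Gilbert and Nocedal [4], in the form given in [8], that a nearly straight path in a bounded set is short. Two of the counterexamples prescribe the iterates first and fit a function afterwards, as in Powell [3] and Dai [16]; see [17] for recent counterexamples to related methods. In contrast to Powell's example, all of ours have $\beta_k>0$ at every iteration.

Section 2 defines the methods and proves the convergence theorems. Section 3 contains the counterexamples, and Section 4 gives some closing remarks.

## 2 Four damped PRP methods

We use the same hypotheses on $f$ as [15].

**Assumptions**

(H1) The level set $R_0=\{x: f(x)\le f(x_0)\}$ is bounded.

(H2) The gradient is Lipschitz continuous, with constant $L$, on an open convex set containing $R_0$.

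Let $B$ bound the diameter of $R_0$, and let $\gamma$ bound $\|g\|$ on $R_0$. The letter $C$ denotes positive constants that do not depend on the iteration indices and may change from line to line.

**Definition 2.1** A *damping function* is a continuous concave function $\phi:[0,\infty)\to[1,\infty)$ with $\phi(0)=1$.

For a damping function, both $\phi(w)$ and $w/\phi(w)$ are nondecreasing. With $D_k$ as in (4), put $\nu_k=g_k^\top d_{k-1}/D_k$. We consider the directions

$$
\begin{aligned}
\text{M1:}\quad d_k&=-\Bigl(1+\beta_k\frac{g_k^\top d_{k-1}}{\|g_k\|^2}\Bigr)g_k+\beta_kd_{k-1},\\
\text{M2:}\quad d_k&=-g_k+\beta_kd_{k-1}-\nu_ky_{k-1},\\
\text{M3:}\quad d_k&=-g_k+\beta_kd_{k-1}+\nu_k(y_{k-1}-s_{k-1}),\\
\text{M4:}\quad d_k&=-g_k+\beta_kd_{k-1},
\end{aligned}
$$

where

$$\beta_k=\frac{g_k^\top y_{k-1}}{D_k}\quad\text{in M1, M2},\qquad \beta_k=\frac{g_k^\top y_{k-1}-t\nu_k\|y_{k-1}\|^2}{D_k}\quad\text{in M3, M4}.$$

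As in [15] and [7], we require $t>1$ in M3 and $t>1/4$ in M4.

**Methods M1–M4** (Damped PRP methods)

Step 0. Choose $x_0$ and a damping function $\phi$. Put $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. If $k=0$ or $\beta_k\le0$, put $d_k=-g_k$. Otherwise use the corresponding direction above.

Step 3. Take any step satisfying (1), increase $k$ by one and return to Step 1.

**Remark 2.1** For $\phi(w)=1+\mu w$, methods M1–M3 are the nonnegative versions of TMPRP1–TMPRP3. For $\phi\equiv1$, methods M1, M2 and M4 are the nonnegative versions of the methods of [5], [6] and [7].

A method is called *globally convergent* if, for all $n$, $f$ and $x_0$ satisfying (H1) and (H2), and all admissible step sizes, it stops or satisfies $\liminf\|g_k\|=0$. From now on we consider runs that do not stop. Define

$$p_k=-g_k^\top d_k,\quad u_k=\frac{d_k}{\|d_k\|},\quad c_k=-g_k^\top u_k,\quad \sigma_k=-\frac{g_k^\top d_{k-1}}{p_{k-1}},\quad z_k=\nu_ky_{k-1}.$$

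The curvature conditions in (1) and (2) read $\sigma_{k+1}\le\sigma$ and $|\sigma_{k+1}|\le\sigma$, respectively. Moreover,

$$w_k=\frac{|\sigma_k|\,p_{k-1}}{\|g_{k-1}\|^2},\qquad|\nu_k|=\frac{w_k}{\phi(w_k)}. \tag{6}$$

Set $\chi=1$ for M3 and $\chi=0$ for M4. The first three lemmas are algebraic. They hold for arbitrary vectors $g_k\neq0$ and numbers $\alpha_k>0$, whether or not these come from a function.

**Lemma 2.1** *In* M1 *and* M2, $p_k=\|g_k\|^2$. *In* M3 *and* M4, *there is* $\kappa\in(0,1]$, *depending only on $t$ and $\chi$, such that $\beta_k>0$ implies*

$$p_k=\|g_k\|^2-(1+\chi)g_k^\top z_k+t\|z_k\|^2+\chi\nu_kg_k^\top s_{k-1}\ \ge\ \kappa(\|g_k\|+\|z_k\|)^2. \tag{7}$$

*In these two methods we also have*

$$\beta_k>0\quad\text{whenever}\quad\sigma_k>0\ \text{ and }\ t\|z_k\|>\|g_k\|. \tag{8}$$

*Proof* The identities follow by multiplying $d_k$ by $-g_k^\top$. We have $\nu_kg_k^\top s_{k-1}=\alpha_{k-1}\nu_k^2D_k\ge0$. The form $X^2-(1+\chi)XZ+tZ^2$ is positive definite because $(1+\chi)^2<4t$. This gives (7), and in particular every $p_k$ is positive. If $\sigma_k>0$, then $\nu_k<0$, so $D_k\beta_k\ge\|y_{k-1}\|(t\|z_k\|-\|g_k\|)$. This gives (8). □

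**Lemma 2.2** (cf. [4, 8]) (a) *For nonzero vectors $d,d'$ and $b\ge0$,*

$$\Bigl\|\frac d{\|d\|}-\frac{d'}{\|d'\|}\Bigr\|\le\frac{2\|d-bd'\|}{\|d\|}.$$

(b) *If $\sum_{k=j+1}^l\|u_k-u_{k-1}\|\le1/2$, then $\sum_{k=j}^l\|s_k\|\le2\|x_{l+1}-x_j\|$.*

*Proof* (a) The vector $v=bd'/\|d\|$ is at distance $\|d-bd'\|/\|d\|$ from $d/\|d\|$. Its distance from $d'/\|d'\|$ is $|\,\|v\|-1|$, which is no larger.

(b) We have $u_j^\top s_k\ge\|s_k\|/2$ for $j\le k\le l$. Sum over $k$. □

In M3 and M4, $p_k$ can be much larger than $\|g_k\|^2$. The next lemma shows that the direction then almost stops turning.

**Lemma 2.3** *In* M3 *and* M4, *if $\beta_k>0$ and $\sigma_k\ge0$, then*

$$\|u_k-u_{k-1}\|\le\frac{2c_k}{\sqrt{\kappa p_k}},\qquad|c_k-\sigma_kc_{k-1}|\le\frac{2\|g_k\|c_k}{\sqrt{\kappa p_k}}. \tag{9}$$

*Proof* Since $\nu_k\le0$, the number $b=\beta_k-\chi\nu_k\alpha_{k-1}$ is positive. By (7),

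$$\|d_k-bd_{k-1}\|=\|-g_k+\chi z_k\|\le\sqrt{p_k/\kappa}. \tag{10}$$

Apply Lemma 2.2(a), and use $1/\|d_k\|=c_k/p_k$ and $c_k-\sigma_kc_{k-1}=-g_k^\top(u_k-u_{k-1})$. □

**Lemma 2.4** *Assume* (H1) *and* (H2), *and let $\phi$ be unbounded. If a run of one of* M1–M4 *has $\sup_kp_k<\infty$, then $\liminf\|g_k\|=0$.*

*Proof* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Zoutendijk's theorem [18] states that descent directions and Wolfe steps give $\sum c_k^2<\infty$ under (H1) and (H2). By Lemma 2.1, $p_k$ is bounded away from zero. Hence $\|d_k\|=p_k/c_k\to\infty$.

Let $\beta_k^+=\max\{\beta_k,0\}$. If $\nu_k<0$, then $|\nu_k|\le\sigma p_{k-1}/\varepsilon^2\le C$. Also $\|y_{k-1}\|\le\min\{2\gamma,L\|s_{k-1}\|\}$. It follows that, in all four methods,

$$\beta_k^+\le\frac{C\|s_{k-1}\|}{\phi(w_k)},\qquad\|d_k+g_k-\beta_k^+d_{k-1}\|\le C|\nu_k|\,\|s_{k-1}\|.$$

For M1, the second bound uses $\beta_kg_k^\top d_{k-1}=\nu_kg_k^\top y_{k-1}$. We have both $|\nu_k|\le C\|d_{k-1}\|/\phi(w_k)$ and $|\nu_k|\le w_k$. Together with Lemma 2.2(a), these bounds give a constant $K$ such that, once $\|d_k\|\ge2\gamma$,

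$$\|d_k\|\le\frac{K\|s_{k-1}\|}{\phi(w_k)}\|d_{k-1}\|,\qquad\|u_k-u_{k-1}\|\le\frac{K(1+w_k)}{\|d_k\|}. \tag{11}$$

Fix an integer $N>2KB$. There are arbitrarily large $j$ with $\|d_{j+N}\|\ge\|d_j\|$. For these $j$,

$$1\le\prod_{k=j+1}^{j+N}\phi(w_k)\le\prod_{k=j}^{j+N-1}K\|s_k\|\le(KB)^N. \tag{12}$$

Since $\phi(w)\to\infty$, the numbers $w_{j+1},\dots,w_{j+N}$ are bounded independently of $j$. For a sufficiently large such $j$, (11) and Lemma 2.2(b) therefore give $\sum_{k=j}^{j+N-1}\|s_k\|\le2B$. By the arithmetic-geometric mean inequality, the second product in (12) is at most $(2KB/N)^N<1$. This is a contradiction. □

It remains to bound $p_k$ in M3 and M4.

**Lemma 2.5** *Assume* (H1) *and* (H2), *and consider a run of* M3 *or* M4 *with $\|g_k\|\ge\varepsilon>0$ for all $k$. For each $\bar\sigma\in(\sigma,1)$ there are constants $K$ and $P>\max\{1,p_0\}$ with the following property. If $p_k\ge P$ for $j<k\le l$, then*

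$$c_k\le\gamma\bar\sigma^{\,k-j}\quad(j\le k\le l),\qquad\sum_{k=j}^l\|s_k\|\le2B, \tag{13}$$

$$\sqrt{p_k}\le K\|s_{k-1}\|\frac{p_{k-1}}{\phi(p_{k-1})}\quad(j<k\le l). \tag{14}$$

*Proof* Since $\sigma_k\le\sigma$,

$$|g_k^\top s_{k-1}|=\frac{|\sigma_k|}{1-\sigma_k}\,y_{k-1}^\top s_{k-1}\le\frac{B\|y_{k-1}\|}{1-\sigma}.$$

Thus (7) gives $p_k\le C_0(1+\|z_k\|^2)$ whenever $\beta_k>0$, for some constant $C_0$. If $\beta_k>0$ and $\sigma_k<0$, then $\nu_k>0$, and the formula for $\beta_k$ gives $\|z_k\|\le\gamma/t$. If $\beta_k\le0$, then $p_k\le\gamma^2$. Consequently, for large $P$, the inequality $p_k\ge P$ implies

$$\beta_k>0,\qquad0\le\sigma_k\le\sigma,\qquad p_k\le2C_0\|z_k\|^2 .$$

For such $k$, (6) gives $w_k\le Mp_{k-1}$ with $M=\max\{1,\varepsilon^{-2}\}$. The monotonicity of $w/\phi(w)$ and of $\phi$ then gives $|\nu_k|\le Mp_{k-1}/\phi(p_{k-1})$. This proves (14).

Put $\delta=2/\sqrt{\kappa P}$. By (9), $(1-\gamma\delta)c_k\le\sigma c_{k-1}$ and $\|u_k-u_{k-1}\|\le\delta c_k$ for $j<k\le l$. Enlarge $P$ until $\sigma\le(1-\gamma\delta)\bar\sigma$ and $\gamma\delta\le(1-\bar\sigma)/2$. Now (13) follows from $c_j\le\gamma$ and Lemma 2.2(b). □

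We first treat uniformly convex functions, that is, those for which $f-\frac m2\|\cdot\|^2$ is convex for some $m>0$. Define

$$\psi_a(w)=\sqrt w\,e^{-a\sqrt{\log w}}\quad(w\ge1),\qquad a_*=2\sqrt{\log(1/\sigma)} .$$

**Theorem 2.1** *Let $f$ be uniformly convex and satisfy* (H2). *Suppose that $\liminf_{w\to\infty}\phi(w)/\psi_a(w)>0$ for some $a\in(0,a_*)$. Then the iterates of* M3 *and* M4 *converge to the minimizer of $f$.*

*Proof* Assumption (H1) holds automatically. Since $f(x_k)$ decreases, it suffices to prove $\liminf\|g_k\|=0$. Suppose instead that $\|g_k\|\ge\varepsilon>0$ for all $k$. We show that $p_k$ is bounded, which contradicts Lemma 2.4.

Choose $\bar\sigma\in(\sigma,1)$ with $\lambda:=\log(1/\bar\sigma)>a^2/4$, and take $P$ from Lemma 2.5. Given $l$ with $p_l\ge P$, let $j<l$ be the last index with $p_j<P$. Put $\ell_0=\log P$ and $\ell_i=\log p_{j+i}$ for $1\le i\le l-j$.

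Uniform convexity and $f(x_{k+1})\le f(x_k)$ give $\|s_k\|\le2c_k/m$. Also $\phi\ge\psi_a/C$ on $[1,\infty)$. By (13), (14) and the monotonicity of $w/\phi(w)$,

$$\ell_i\le\ell_{i-1}+2a\sqrt{\ell_{i-1}}-2\lambda i+C. \tag{15}$$

Fix $\vartheta\in(1,2)$ with $\vartheta\ge a^2/(2\lambda)$. Since $2a\sqrt\ell\le2\lambda i+a^2\ell/(2\lambda i)$, we obtain

$$\ell_i\le(1+\vartheta/i)\,\ell_{i-1}+C .$$

The product $\prod_{r=1}^i(1+\vartheta/r)$ has the order of $i^\vartheta$. Dividing by it and summing gives $\ell_i\le Ci^\vartheta$ for $i\geq1$. Substitution in (15) yields

$$\ell_i-\ell_{i-1}\le Ci^{\vartheta/2}-2\lambda i .$$

The right side is negative for large $i$. Hence $\ell_{l-j}$ is bounded independently of $j$ and $l$. □

We now drop convexity.

**Theorem 2.2** *Under the Wolfe conditions* (1), *methods* M1 *and* M2 *are globally convergent if $\phi$ is unbounded. Methods* M3 *and* M4 *are globally convergent if* (5) *holds.*

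*Proof* In M1 and M2 we have $p_k\le\gamma^2$, so Lemma 2.4 applies.

For M3 and M4, suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and take $P$ and $K$ from Lemma 2.5. Let $\Phi(w)=\int_1^w\phi(v)v^{-3/2}dv$. Given $l$ with $p_l\ge P$, let $j<l$ be the last index with $p_j<P$. If $j<k\le l$ and $p_k>p_{k-1}$, then, because $\phi(v)/v$ is nonincreasing, (14) gives

$$\Phi(p_k)-\Phi(p_{k-1})\le\frac{\phi(p_{k-1})}{p_{k-1}}\int_{p_{k-1}}^{p_k}\frac{dv}{\sqrt v}\le2K\|s_{k-1}\| .$$

The bound by $2K\|s_{k-1}\|$ is trivial if $p_k\le p_{k-1}$. By (13), $\Phi(p_l)\le\Phi(P)+4KB$. Condition (5) now shows that $p_k$ is bounded. It also implies that $\phi$ is unbounded, so Lemma 2.4 gives a contradiction. □

**Remark 2.2** The function $\phi(w)=1+\mu w$ satisfies (5) for $\mu>0$. Theorem 2.2 therefore contains Theorem 2.2 of [15]. It also proves the corresponding statements for the nonnegative versions of TMPRP2 and TMPRP3.

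## 3 Nonconvergence results

We now prove the converse statements. Every run constructed here has $\beta_k>0$ for all $k\ge1$, so the results hold with or without the restart in Step 2. Let $J$ denote the rotation of the plane through $\pi/2$.

**Theorem 3.1** *Let $\phi$ be bounded. For each of* M1 *and* M2 *there are $f\in C^\infty(\mathbb R^2)$ and $x_0$ satisfying* (H1) *and* (H2), *and a run satisfying* (1), *such that $\|g_k\|\ge1$ for all $k\ge1$.*

*Proof* Let $\phi\le M$ and put $G=128M^2$.

Step I. A polygon. Let $e_0=(1,0)$. Obtain $e_k$ by rotating $e_{k-1}$ through $\pi/3$ if $k$ is odd, and through $-\pi/6$ if $k$ is even. Put $v_0=0$ and $v_{k+1}=v_k+e_k$. A single rotation through $\pi/6$ about a suitable center maps each $v_k$ to $v_{k+2}$. The even and odd vertices thus form two concentric regular 12-gons, with sides $2\cos(\pi/6)$ and $2\cos(\pi/12)$. Hence $v_k$ has period 24 and takes 24 distinct values.

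Let $A_k=G$ for odd $k$ and $A_k=1$ for even $k$. With $\eta>0$ to be chosen, prescribe

$$g_0=-\eta e_0,\qquad g_k=(-1)^kA_kJe_k\quad(k\ge1).$$

Then

$$
\begin{aligned}
&g_k^\top e_k=0,\quad g_k^\top e_{k-1}\ge A_k/2&&(k\ge1),\\
&0<g_{k-1}^\top e_k\le G,\quad g_k^\top g_{k-1}\le-G/2&&(k\ge2).
\end{aligned}\tag{16}
$$

Step II. The directions. In M1 and M2 the gradients determine the directions. By Lemma 2.1, $d_k=-g_k+\tau_ke_k$ for $k\ge1$ and some numbers $\tau_k$. When $\beta_k>0$,

$$\tau_k=\beta_ke_k^\top d_{k-1}\quad\text{in M1},\qquad\tau_k=\beta_ke_k^\top d_{k-1}+\nu_ke_k^\top g_{k-1}\quad\text{in M2}.$$

We have $g_1^\top d_0>0$ and $\beta_1=G^2/D_1+\nu_1>0$. In both methods this gives $\tau_1\ge G^2\eta/(2D_1)\ge G^2/(2M\eta)$.

Let $k\ge2$ and suppose that $\tau_{k-1}\ge4G$. By (16),

$$g_k^\top d_{k-1}\ge\frac{A_k\tau_{k-1}}2,\qquad e_k^\top d_{k-1}\ge\frac{\tau_{k-1}}4,\qquad\beta_k\ge\frac{A_k^2+G/2}{MA_{k-1}^2}. \tag{17}$$

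In particular $\nu_k>0$, so $\tau_k\ge\beta_k\tau_{k-1}/4$. Thus $\tau_k/\tau_{k-1}$ is at least $1/(8MG)$ for even $k$ and at least $G^2/(4M)$ for odd $k$. The product of these two bounds is 4. By induction, for any $T\ge4G$, a sufficiently small $\eta$ gives $\tau_k\ge2^kT$ for all $k\ge1$.

Step III. The iterates. Choose $r\in(0,1/4]$ so that the closed discs of radius $2r$ about the 24 vertices are disjoint. For $k\geq1$, the vectors $g_k$ and $g_{k+1}$ are linearly independent and periodic in $k$. Hence there is $h\in(0,1/2]$ such that, for every $k\ge1$,

$$|g_k^\top\xi|\le h\ \text{ and }\ |g_{k+1}^\top\xi|\le h\quad\Longrightarrow\quad\|\xi\|\le r. \tag{18}$$

Put $h_k=2^{-k}h$ and $T=8G^2/h$, and fix $\eta$ as in Step II. We construct points with

$$\|x_k-v_k\|\le r,\qquad g_k^\top(x_k-v_k)=h_k\qquad(k\ge1). \tag{19}$$

Define $x_1$ by $g_1^\top(x_1-v_1)=h_1$ and $g_2^\top(x_1-v_1)=0$. Given $x_k$, take

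$$\alpha_k=\frac{h_{k+1}+g_{k+1}^\top e_k-g_{k+1}^\top(x_k-v_k)}{g_{k+1}^\top d_k}.$$

This choice gives the equality in (19) at $k+1$. The numerator lies in $[A_{k+1}/4,\,2A_{k+1}]$. By (17), $0<\alpha_k\le4/\tau_k$, and so $\alpha_k\|g_k\|^2\le h_{k+1}$. Therefore

$$g_k^\top(x_{k+1}-v_{k+1})=h_k-\alpha_k\|g_k\|^2\in[0,h],$$

and (18) gives the inequality in (19) at $k+1$.

Finally, put $x_0=x_1-\alpha_0d_0$, with $\alpha_0$ so large that $x_0$ lies outside the discs. A partition of unity gives a smooth $f$ such that

* $f(x)=g_k^\top(x-v_k)$ on the disc about $v_k$, for $1\le k\le24$;
* $f(x_0)=h_1+\alpha_0\eta^2$ and $\nabla f(x_0)=g_0$;
* $f(x)=\|x\|^2$ outside a bounded set.

This function satisfies (H1) and (H2) and has the prescribed gradients. For every $k\ge0$ we have $f(x_k)-f(x_{k+1})\ge\alpha_k\|g_k\|^2$ and $g_{k+1}^\top d_k>0$. Thus (1) holds. □

The next proof uses Whitney's extension theorem in the following form [19, Chapter VI]. Suppose that numbers $f_x$ and vectors $g_x$ are given on a compact set $E\subset\mathbb R^n$, and that for all $x,x'\in E$,

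$$\|g_x-g_{x'}\|\le C\|x-x'\|,\qquad|f_x-f_{x'}-g_{x'}^\top(x-x')|\le C\|x-x'\|^2. \tag{20}$$

Then some function on $\mathbb R^n$ with a Lipschitz gradient has these values and gradients on $E$.

**Theorem 3.2** *Suppose that the integral in* (5) *is finite. For each of* M3 *and* M4, *and each admissible $t$, there are $f:\mathbb R^2\to\mathbb R$ and $x_0$ satisfying* (H1) *and* (H2), *and a run satisfying* (2) *that converges to a nonstationary point.*

*Proof* Put $\bar\sigma=(1+\sigma)/2$, $\eta=(1-\bar\sigma)/4$ and $K^2=8/(\sigma\kappa)$. For a large number $W$, let

$$W_k=2^kW,\qquad\ell_k=\frac{K\phi(W_{k+1})}{\sqrt{W_{k+1}}}.$$

Since $\phi(W_k)/\sqrt{W_k}\le2\int_{W_k}^{W_{k+1}}\phi(v)v^{-3/2}dv$, we have $\sum_k\ell_k\le1/4$ for large $W$.

Step I. The sequences. Let $x_0=0$, $g_0=(-\eta,0)$, $g_1=(0,G)$, $\|s_0\|=4$ and $\|s_1\|=2$. The number $G$ will be chosen after $W$. Then $\nu_1=0$, $\beta_1=G^2/\eta^2$, $d_1=(G^2/\eta,-G)$ and $c_1\le\eta$. Put $g_2=-\sigma c_1u_1+Ju_1$. For $k\ge2$, define

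$$y_k=(1-\sigma)c_ku_k+\ell_kJu_k,\qquad s_k=\|y_k\|u_k .$$

Thus $\sigma_k=\sigma$ for all $k\ge2$. We claim that, for $k\ge2$,

$$\|z_k\|\ge K\sqrt{W_k},\quad\tfrac12\le\|g_k\|\le2,\quad\beta_k>0,\quad c_k\le\bar\sigma c_{k-1},\quad\|u_k-u_{k-1}\|\le c_k. \tag{21}$$

Since $w_2=\sigma$ and $\|y_1\|\ge G-2$, the first assertion holds at $k=2$ if $G$ is large.

Suppose that (21) holds at the indices before $k$, and that its first assertion holds at $k$. Then $\sum_{1\le i<k}c_i\le1/4$, so $\|g_k-g_2\|\le1/2$. As $1\le\|g_2\|\le1+\eta$, the second assertion follows. If $W$ is large, independently of $k$ and $G$, then (8) gives $\beta_k>0$, and (7) gives

$$p_k\ge\kappa K^2W_k=4W_{k+1}/\sigma .$$

For large $W$, (9) now yields the last two assertions. By (6), $w_{k+1}\ge W_{k+1}$, and hence

$$\|z_{k+1}\|\ge\frac{\ell_kW_{k+1}}{\phi(W_{k+1})}=K\sqrt{W_{k+1}} .$$

This proves (21).

Step II. The function. We have $\sum_{k\ge2}\|s_k\|=\sum_{k\ge2}\|y_k\|\le1/2$. Put $f_0=0$ and $f_{k+1}=f_k+g_k^\top s_k$. Then $(x_k,f_k,g_k)$ has a limit $(x_\infty,f_\infty,g_\infty)$, and $\|g_\infty\|\ge1/2$.

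For $2\le j<l\le\infty$, let $\Lambda=\sum_{j\le i<l}\|s_i\|$. By (21) and Lemma 2.2(b), $\Lambda\le2\|x_l-x_j\|$. Moreover, $\|g_l-g_j\|\le\Lambda$, and for $k\in\{j,l\}$,

$$|f_l-f_j-g_k^\top(x_l-x_j)|=\Bigl|\sum_{j\le i<l}(g_i-g_k)^\top s_i\Bigr|\le\Lambda^2 .$$

The points $x_0$ and $x_1$ are at distance more than 1 from each other and from all later points. So (20) holds on $\{x_k:0\le k\le\infty\}$.

Take a Whitney extension, and use a smooth cutoff to make it equal to $\|x\|^2$ far from the iterates. The resulting function satisfies (H1) and (H2). All steps satisfy (2), and the gradient at $x_\infty$ is nonzero. □

With still less damping, the objective can be a strictly convex quadratic. The next theorem shows that the constant $a_*$ in Theorem 2.1 is exact.

**Theorem 3.3** *Suppose that $\phi(w)=O(\psi_{a_*}(w))$ as $w\to\infty$, which includes the case $\phi\equiv1$. Consider* M3 *or* M4 *with any admissible $t$. For all sufficiently small $\varepsilon>0$, the method has a run on*

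$$f(x)=\tfrac12\|Sx\|^2,\qquad S=\operatorname{diag}(\varepsilon,1),$$

*that satisfies* (2) *and converges to a nonstationary point.*

*Proof* Write $Sx_k=(X_k,Y_k)$ and $Sd_k=(-U_k,V_k)$. Then $g_k=(\varepsilon X_k,Y_k)$, $p_k=X_kU_k-Y_kV_k$, and

$$S(y_k-s_k)=\bigl((1-\varepsilon^2)(X_k-X_{k+1}),\,0\bigr). \tag{22}$$

Put $\tilde u_k=Sd_k/\|Sd_k\|$ and $\tilde c_k=p_k/\|Sd_k\|=-(Sx_k)^\top\tilde u_k$. The value of $\sigma_{k+1}$ determines the step through

$$Ss_k=(1-\sigma_{k+1})\,\tilde c_k\tilde u_k .$$

Since $f(x_{k+1})-f(x_k)=\frac12(1+\sigma_{k+1})g_k^\top s_k$, every choice $\sigma_{k+1}\in[0,\sigma]$ satisfies (2).

Step I. Two steps that make $w_3$ large. Let $\eta,m>0$ be small. Start from $(X_0,Y_0)=(1,\varepsilon^2m)$, so that $Sd_0=-\varepsilon^2(1,m)$. Take $\sigma_1=\eta$, choose $\alpha_1$ so that $Y_2=0$, and take $\sigma_k=\sigma$ for $k\ge3$.

We have $\nu_1=-\eta/\phi(\eta)$. Put

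$$b=\frac{(1-\eta)m}{1+m^2},\qquad H=\frac{1+t|\nu_1|}{\phi(\eta)} .$$

As $\varepsilon\to0$, both $g_1$ and $y_0$ tend to $(0,-b)$, and $\varepsilon^2\beta_1\to Hb^2>0$. Using (22), we obtain the limiting values

$$X_1=\frac{m^2+\eta}{1+m^2},\qquad Y_1=-b,\qquad U_1=Hb^2+\chi|\nu_1|\frac bm,\qquad V_1=b-Hb^2m,$$

$$X_2=X_1-\frac{bU_1}{V_1},\qquad\sigma_2=\frac{X_2U_1}{X_1U_1+bV_1}.$$

Now let $m\to0$ in these expressions. Then $V_1/b\to1$ and $X_2\to\eta-\chi\eta(1-\eta)/\phi(\eta)>0$, while

$$\sigma_2\to\frac{\eta H}{1+\eta H}\quad\text{if }\chi=0,\qquad\sigma_2\to1-\frac{1-\eta}{\phi(\eta)}\quad\text{if }\chi=1 .$$

Both limits are positive and tend to zero with $\eta$. We may therefore fix first $\eta<\sigma$ and then $m$ so that, in the limit $\varepsilon\to0$, we have $U_1,V_1,X_2>0$ and $0<\sigma_2<\sigma$. The first two steps are then admissible for small $\varepsilon$.

Next, as $\varepsilon\to0$, we have $g_2=(\varepsilon X_2,0)\to0$ and $y_1\to(0,b)$, and $w_2$ has a finite positive limit. The limiting values satisfy

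$$\beta_2=\frac{t|\nu_2|}{\phi(w_2)}>0,\qquad U_2=\beta_2U_1+\chi|\nu_2|(X_1-X_2)>0,\qquad V_2=\beta_2V_1>0 .$$

Hence $p_2=X_2U_2$ has a positive limit, and

$$w_3=\frac{\sigma p_2}{\varepsilon^2X_2^2}\to\infty .$$

Furthermore, there is $\zeta\in(0,1/2]$, independent of small $\varepsilon$, such that $\tilde c_2$ and the second component of $\tilde u_2$ are both at least $2\zeta$.

Step II. The direction freezes. For small $\varepsilon$, the decrease of $f$ gives $\|g_k\|\le\|Sx_k\|\le2$ and $\tilde c_k\le2$. Put $\delta_k=4/\sqrt{\kappa p_k}$. Since $\|S\|\le1$, the bound (10) remains valid after multiplication by $S$. The proof of Lemma 2.3 therefore gives, for $k\ge3$ with $\beta_k>0$,

$$\|\tilde u_k-\tilde u_{k-1}\|\le\delta_k,\qquad|\tilde c_k-\sigma\tilde c_{k-1}|\le\delta_k\tilde c_k. \tag{23}$$

Let $\lambda=\log(1/\sigma)$ and $W_k=\exp(\lambda(k+N)^2)$. We choose $N$ large, independently of $\varepsilon$, and then take $\varepsilon$ so small that $w_3\ge W_3$. We claim that

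$$\beta_k>0,\qquad p_k\ge4W_{k+1}/\sigma\qquad(k\ge3). \tag{24}$$

Let $k\geq3$, and suppose that (24) holds at the indices $3\le i<k$. Then $w_k\ge W_k$, by (6) or by the choice of $\varepsilon$. For large $N$ we also have $\sum_{3\le i<k}\delta_i\le\zeta$. By (23), the second component of $\tilde u_{k-1}$ is at least $\zeta$, and $\tilde c_{k-1}\ge2\zeta e^{-\zeta}\sigma^{k-3}\ge\zeta\sigma^k$. Thus

$$\|y_{k-1}\|\ge Y_k-Y_{k-1}\ge(1-\sigma)\zeta^2e^{-\lambda k}. \tag{25}$$

Since $a_*=2\sqrt\lambda$, the hypothesis on $\phi$ gives

$$|\nu_k|\ge\frac{W_k}{\phi(W_k)}\ge C^{-1}\sqrt{W_k}\,e^{2\lambda(k+N)} .$$

Combining the last two bounds, we get

$$\|z_k\|^2\ge C^{-1}W_ke^{4\lambda(k+N)-2\lambda k}=C^{-1}e^{\lambda(2N-1)}W_{k+1},$$

where $C$ is independent of $k$, $N$ and $\varepsilon$. For large $N$, (8) and (7) give (24) at $k$. This completes the induction.

Now $\delta_k\to0$, so $\tilde c_k/\tilde c_{k-1}\to\sigma<1$ and the iterates converge. By (25), $Y_k$ increases strictly from $Y_2=0$. The limit is therefore different from the unique stationary point $0$. □

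The quadratic in Theorem 3.3 is ill conditioned, and its second step is specially chosen. For the original formula (3) with $t>1$, neither feature is needed.

**Theorem 3.4** *Consider* M4 *with $\phi\equiv1$ and $t>1$. Let $\eta\in(0,\sigma]$ satisfy*

$$(2-\eta)^2<4t(1-\eta)^2, \tag{26}$$

*as all sufficiently small $\eta>0$ do. Let $\alpha_k$ be the least positive solution of $g(x_k+\alpha d_k)^\top d_k=\eta\,g_k^\top d_k$. Suppose that $f$ is $C^2$ near a stationary point $x^*$, and that $A=\nabla^2f(x^*)$ is positive definite and not a multiple of the identity.*

*Then every neighborhood of $x^*$ contains a nonempty open set of starting points for which these steps exist, satisfy* (2), *and generate a sequence converging to a nonstationary point.*

*Proof* The iterates do not change when $f$ is multiplied by a positive constant. We may thus assume that $x^*=0$, $f(0)=0$, and that the extreme eigenvalues of $A$ are $1$ and $m<1$. Let $v$ and $v'$ be corresponding unit eigenvectors.

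Put $F_r(x)=r^{-2}f(rx)$ for $r>0$, and $F_0(x)=\frac12x^\top Ax$. The run on $f$ from $rx_0$ is $r$ times the run on $F_r$ from $x_0$, so we study the latter. As $r\to0$, $F_r\to F_0$ in $C^2$ on every ball.

Fix a ball about $0$ on whose boundary $F_0>4$. For small $r\ge0$ and $\|x_0\|\le2$, the function $F_r$ is uniformly convex on this ball and exceeds $F_r(x_0)$ on its boundary. Hence the steps exist, the iterates remain in the ball, and

$$\|g_k\|\le C,\qquad\|s_k\|\le Cc_k .$$

Here and below, constants are independent of $r$ and $x_0$. As $r\to0$, the ratio $(F_r(x_{k+1})-F_r(x_k))/g_k^\top s_k$ tends uniformly to $(1+\eta)/2>\rho$, so (2) holds for small $r$. The step rule keeps the gradients nonzero when $x_0\neq0$, and each $x_k$ and $d_k$ then depends continuously on $(r,x_0)$.

Step I. A trapping condition. Let $\pi_k=p_kc_k^2$. By (6) and $\|y_{k-1}\|\ge(1-\eta)c_{k-1}$,

$$\|z_k\|\ge p_{k-1}c_{k-1}/C .$$

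Since $c_{k-1}$ is bounded, $\|z_k\|$ is large whenever $\pi_{k-1}$ is large. In that case (8), (7) and (9) give, in turn,

$$\beta_k>0,\qquad p_k\ge\frac{p_{k-1}^2c_{k-1}^2}{C},\qquad\frac\eta2\,c_{k-1}\le c_k\le\frac{1+\eta}2\,c_{k-1}. \tag{27}$$

These inequalities imply $\pi_k\ge\pi_{k-1}^2/C$. Hence there is $M$ such that, if $\pi_j\ge M$, then $\pi_k\ge M$ and (27) hold for all $k>j$.

Step II. The run with $r=0$ and $x_0=v$. Put $\omega=1-\eta$. Condition (26) reads $(1+\omega)^2<4t\omega^2$, and it implies $t\omega>1$. By induction, $x_k=\eta^kv$ and $d_k=-q_k\eta^kv$, where $q_0=1$ and

$$\beta_{k+1}=\eta\omega(t\omega q_k-1)>0,\qquad q_{k+1}=1-\omega q_k+t\omega^2q_k^2>1 .$$

By (26), $q_{k+1}-q_k$ is bounded below by a positive constant. So $q_k\to\infty$, then $q_{k+1}/q_k\to\infty$, and finally $\pi_k=q_k\eta^{4k}\to\infty$.

Fix $j$ with $\pi_j>M$. By continuity and Step I, there is a neighborhood $\mathcal U$ of $(0,v)$ in $[0,\infty)\times\mathbb R^n$ on which all $\beta_k$ are positive, and on which $\|s_k\|$ and $1/\|d_k\|=c_k^3/\pi_k$ decay at a uniform geometric rate. The limit $x_\infty(r,x_0)=\lim_kx_k$ therefore exists and is continuous on $\mathcal U$.

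Step III. The limit is not identically zero. For $(0,x_0)\in\mathcal U$, define $\xi_0=1$, $\zeta_0=m/\|d_0\|$ and

$$\xi_k=\xi_{k-1}-\|s_{k-1}\|\zeta_{k-1},\qquad\zeta_k=\frac{m\xi_k+\beta_k\|d_{k-1}\|\zeta_{k-1}}{\|d_k\|}.$$

By induction, $v'^\top x_k=\xi_k\,v'^\top x_0$ and $v'^\top u_k=-\zeta_k\,v'^\top x_0$. Since $\bigl|\beta_k\|d_{k-1}\|-\|d_k\|\bigr|\le\|g_k\|$, the matrix of this linear recursion is $I+O(\|s_{k-1}\|+1/\|d_k\|)$. Thus $\xi_k$ converges locally uniformly to a continuous function $\xi_\infty(x_0)$.

At $x_0=v$ we have $\|s_k\|=\omega\eta^k$, $\|d_k\|=q_k\eta^k$ and $\beta_k\|d_{k-1}\|/\|d_k\|=1-1/q_k$. With $h_k=\xi_k-\eta^k\zeta_k$, the recursion gives

$$\xi_{k+1}=h_k+\eta^{k+1}\zeta_k,\qquad h_{k+1}=\Bigl(1-\frac1{q_{k+1}}\Bigr)h_k+\frac{(1-m)\xi_{k+1}}{q_{k+1}} .$$

Since $h_0=1-m>0$, induction shows that $\xi_k$, $\zeta_k$ and $h_k$ are all positive. As $\sum1/q_k<\infty$,

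$$\xi_\infty(v)\ge(1-m)\prod_{k\ge1}\Bigl(1-\frac1{q_k}\Bigr)>0 .$$

Choose $\bar x$ near $v$ with $v'^\top\bar x\ne0$ and $\xi_\infty(\bar x)>0$. Then $x_\infty(0,\bar x)\ne0$. By continuity, $x_\infty(r,x_0)\ne0$ for all $(r,x_0)$ near $(0,\bar x)$. The only stationary point of $F_r$ in the ball is $0$. Rescaling by an arbitrarily small $r>0$ completes the proof. □

**Remark 3.1** Theorem 3.4 applies to every strictly convex quadratic whose Hessian is not a multiple of the identity. There its step is simply $1-\eta$ times the exact step, and $\eta$ may be arbitrarily small. Theorems 3.3 and 3.4 also show that the additional requirements on the steps in [11, 12] cannot be replaced by (2) alone.

## 4 Conclusion

The damping introduced by Sun and Liu is necessary for global convergence under the Wolfe conditions in all three of their methods, but the amount needed differs. Take $\phi(w)=1+\mu w^\theta$ with $\mu>0$ and $0<\theta\le1$, and restart when $\beta_k\le0$. The two-term and three-term methods are then globally convergent for every $\theta$. The third method and the method of Yu *et al.* are globally convergent exactly when $\theta\ge1/2$. For $\theta<1/2$ they can fail on a strictly convex quadratic with strong Wolfe steps.

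The counterexamples concern what conditions (1) and (2) guarantee, and we make no claim about a particular line search code. Theorems 2.1 and 3.3 settle the uniformly convex case on the scale $\psi_a$, but leave open the damping functions that satisfy neither of their hypotheses and violate (5). For $1/4<t\le1$, it also remains to determine the Hessians at which the undamped method (3) is locally convergent.
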